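# Recursive Evolving Set Processes for Local PageRank with Almost Optimal Work and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a local algorithm for Personalized PageRank (PPR) that is almost optimal in work and in parallel depth at the same time. Let $\alpha$ be the damping factor, $\epsilon$ the precision, and $\kappa=\min\{1/\sqrt\alpha,1/\epsilon\}$. Every local algorithm needs work $\Omega(1/\epsilon)$ and depth $\Omega(\kappa)$. Ours computes an $\epsilon$-approximation in expected work $\tilde O(\kappa^{o(1)}/\epsilon)$ and depth $\tilde O(\kappa^{1+o(1)})$. For every fixed $\delta>0$, it can instead be run with work $\tilde O(\kappa^\delta/\epsilon)$ and depth $\tilde O(\kappa)$. This improves the $\tilde O(R^2/(\sqrt\alpha\epsilon^2))$ bound of Huang et al. and the results that followed it. Earlier methods of depth $\tilde O(\kappa)$ use work $\tilde O(\kappa/\epsilon)$, and the recent method with work $\epsilon^{-1-o(1)}$ is sequential. The analysis rests on one logarithmic inequality for linear solves on nested sets, and it allows inexact solves.

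## 1 Introduction

We consider local algorithms for the PPR vector $\pi\in\mathbb R^n$, the solution of

$$\big(I-(1-\alpha)(I+AD^{-1})/2\big)\pi=\alpha e_s. \tag{1}$$

The matrices $A$ and $D$ are the adjacency and degree matrices of an undirected graph $\mathcal G(\mathcal V,\mathcal E)$ with $n$ nodes and $m$ edges, $s$ is the source node, and $\alpha\in(0,1)$. For $\epsilon\in(0,1)$, an *$\epsilon$-approximation* is a vector $\hat\pi$ with $\|D^{-1}(\hat\pi-\pi)\|_\infty\le\epsilon$. We measure an algorithm by its *work*, the total number of operations, and its *depth*, the length of its longest chain of dependent operations. Throughout,

$$\kappa:=\min\{1/\sqrt\alpha,\ 1/\epsilon\}.$$

The push algorithm of Andersen, Chung and Lang [1] takes work $O(1/(\alpha\epsilon))$. Fountoulakis and Yang [5] asked whether the dependence on $\alpha$ can be improved to $1/\sqrt\alpha$. The accelerated evolving set process (AESP) of Huang et al. [6] uses $\tilde O(1/\sqrt\alpha)$ outer iterations and work $\min\{\tilde O(m/\sqrt\alpha),\tilde O(R^2/(\sqrt\alpha\epsilon^2))\}$. Here $R$ depends on the iterates, and [6] gives no general bound on it.

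Two improvements followed. Cui, Wei and Yang [2] and Zhou [14] reached work $\tilde O(\kappa/\epsilon)$. Their active-set methods solve $\tilde O(\kappa)$ linear systems, so a parallel solver gives them depth $\tilde O(\kappa)$, but each solve processes the whole explored region. Li, Xu, Yang and Zhou [7] then reached work $\epsilon^{-1-o(1)}$ in a model with exact linear solves. Their method discovers the graph by single-node pushes, and their theorem bounds work only. As noted in [2], its $\epsilon^{-o(1)}$ overhead can also exceed $1/\alpha$ when $\alpha$ is only moderately small.

This paper obtains the depth of the first approach and the work of the second together. Our *recursive evolving set process* (RESP) alternates between a coarser copy of itself and one linear solve on the nodes collected so far. It returns the average of its iterates. We prove that, up to logarithmic factors, $k$ alternations improve the precision by a factor $k$ and extend the time scale of the diffusion by a factor $k^2$. The first gain keeps the work almost linear, and the second gives the accelerated depth.

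Our contributions are as follows.

- RESP computes an $\epsilon$-approximation with work $\tilde O(\kappa^{o(1)}/\epsilon)$ and depth $\tilde O(\kappa^{1+o(1)})$. Both bounds are optimal up to the factor $\tilde O(\kappa^{o(1)})$. No quantity like $R$ appears.
- At depth $\tilde O(\kappa)$, which is optimal up to logarithmic factors, RESP lowers the best known work from $\tilde O(\kappa/\epsilon)$ to $\tilde O(\kappa^\delta/\epsilon)$ for every fixed $\delta>0$.
- The guarantees hold with an approximate linear solver. The output is always correct and satisfies the nonnegative residual condition of [1].

| Method | Work | Depth |
|---|---|---|
| Push [1] | $O(1/(\alpha\epsilon))$ | sequential |
| AESP [6] | $\tilde O(R^2/(\sqrt\alpha\epsilon^2))$ | $\tilde O(1/\sqrt\alpha)$ outer iterations |
| Active sets [2, 14] | $\tilde O(\kappa/\epsilon)$ | $\tilde O(\kappa)$, using [11] |
| Li et al. [7], exact solves | $\epsilon^{-1-o(1)}$ | sequential |
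| **RESP**, fixed $\delta>0$ | $\tilde O(\kappa^\delta/\epsilon)$ | $\tilde O(\kappa)$ |
| **RESP** | $\tilde O(\kappa^{o(1)}/\epsilon)$ | $\tilde O(\kappa^{1+o(1)})$ |
| Lower bounds | $\Omega(1/\epsilon)$ | $\Omega(\kappa)$ |

All proofs are in Appendix A. Appendix B discusses related work and identifies the ideas we borrow.

## 2 Preliminaries

**Notations and definitions.** The graph is simple and connected, with $n\ge2$. We write $d=D\mathbf 1$ for the degree vector, $u\sim v$ for adjacency, and $\operatorname{vol}(S)=\sum_{v\in S}d_v$. Inequalities, minima and the positive part $(\cdot)_+$ act entrywise. The vector $r\circ\mathbf 1_S$ agrees with $r$ on $S$ and vanishes elsewhere. The notation $\tilde O$ hides powers of $\log(2/\epsilon)$ only.

A *local algorithm* can query the degree or the $i$-th neighbor of a node at unit cost. In its queries and its output, it can name only $s$ and nodes returned by earlier queries. We use the PRAM model with unit-cost arithmetic and store vectors as lists of nonzero entries. Sorting and prefix sums let us add and threshold such vectors, and take unions of sets, in nearly linear work and polylogarithmic depth. The same holds for computing $Ax$, with the size measured by $\operatorname{vol}(\operatorname{supp}x)$.

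### 2.1 Problem reformulation and properties

Let $\alpha'=2\alpha/(1+\alpha)$ and $M_\beta=D-(1-\beta)A$. Eq. (1) says that $\pi=\Pi_\alpha e_s$, where $\Pi_\alpha=\alpha'DM_{\alpha'}^{-1}$. From now on we fix

$$\beta:=\max\{\alpha',\epsilon^2/16\},\qquad M:=M_\beta,$$

so that $\kappa/\sqrt2\le1/\sqrt\beta\le4\kappa$. For $S\subseteq\mathcal V$, let $K_S$ be the inverse of the principal submatrix $M_{SS}$, padded with zeros. Put $K_\emptyset=0$ and $K=M^{-1}$.

Given $r\ge0$, we call $z$ a *push for $r$ on $S$* if

$$z\ge0,\qquad \operatorname{supp}z\subseteq S,\qquad r-Mz\ge0.$$

Its *residual* is $r-Mz$.

**Lemma 2.1 (Properties of $M$).** *Let $r\ge0$ and $S\subseteq S'$.*

1. *$0\le K_S\le K_{S'}$ entrywise. For $v\in S$, we have $(MK_Sr)_v=r_v$ and $(K_Sr)_v\ge r_v/d_v$.*
2. *$Kd=\mathbf 1/\beta$ and $\|DKr\|_1=\|r\|_1/\beta$.*
3. *If $z$ is a push for $r$ on $S$, then $\|r-Mz\|_1\le\|r\|_1$ and $K_{S'}(r-Mz)\le K_{S'}r$.*

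The next lemma turns a small residual into a PPR estimate. It also shows that replacing $\alpha'$ by $\beta$ is harmless.

**Lemma 2.2 (Residual certificate).** *Suppose $x\ge0$ and $0\le e_s-Mx\le(\epsilon/2)d$. Let $x_{\min}=\min_{v\in\mathcal V}x_v$ and*

$$\hat\pi=D\big(\alpha'x+(\beta-\alpha')x_{\min}\mathbf 1\big). \tag{2}$$

*Then $\hat\pi=\Pi_\alpha(e_s-\hat r)$ for some $0\le\hat r\le\epsilon d$. Consequently $0\le\pi-\hat\pi\le\epsilon d$.*

Eq. (2) can be evaluated locally. By connectivity, $x_{\min}=0$ unless $\operatorname{supp}x$ is nonempty and has no outside neighbor.

### 2.2 Inexact parallel linear solves

An SDDM matrix is a symmetric, positive definite, diagonally dominant matrix with nonpositive off-diagonal entries. Our theorems use one external result.

**Fact 2.3 (Peng and Spielman [11]).** *Let $H$ be an SDDM matrix with $p$ nonzeros and condition number at most $\chi$. Given $c$ and $\eta\in(0,1/2)$, a randomized algorithm returns, with probability at least $1/2$, a vector $w$ satisfying*

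$$\|w-H^{-1}c\|_H\le\eta\|H^{-1}c\|_H.$$

*It uses work $p\log^{O(1)}(p\chi/\eta)$ and depth $\log^{O(1)}(p\chi/\eta)$.*

From it we build a push that moves almost all of the residual out of a given set.

**Lemma 2.4 (LocSolve).** *Let $q\ge0$, $S\subseteq\mathcal V$ and $J\ge1$. There is a procedure $\mathrm{LocSolve}(S,q)$ that always returns a push $w$ for $q$ on $S$ with*

$$\|(q-Mw)\circ\mathbf 1_S\|_1\le\|q\|_1/J. \tag{3}$$

*With $V=2+\operatorname{vol}(S)$, its expected work is $V\log^{O(1)}(JV/\beta)$ and its expected depth is $\log^{O(1)}(JV/\beta)$.*

## 3 Recursive Evolving Set Processes

We first define the process. We then show that one call halves the residual mass above a threshold, and derive the complexity of the full algorithm. Lower bounds and related problems close the section.

### 3.1 The recursive process

Let

$$N=\lceil\log_2(4/\epsilon)\rceil,\qquad \Gamma=\lceil\log_2(18N/\beta)\rceil.$$

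The only free parameter is the number of levels, an integer $\ell$ with $1\le\ell\le\Gamma$. It determines

$$k=\big\lceil(2/\sqrt\beta)^{1/\ell}\big\rceil,\qquad W=40\ell\Gamma,\qquad J=3W\Gamma k. \tag{4}$$

The outer algorithm supplies a threshold $\rho>0$. Level $i\in\{0,\dots,\ell\}$ uses the threshold $\rho_i=\rho k^{\ell-i}$, so lower levels touch fewer nodes.

**Algorithm 1: $\mathrm{RESP}(i,r)$**

1. Set $S^{(0)}=\{v:r_v>\rho_id_v\}$, $\ r^{(0)}=r\circ\mathbf 1_{S^{(0)}}$ and $y^{(0)}=0$.
2. If $i=0$, return $(S^{(0)},0)$.
3. For $j=1,\dots,J$:
   - (a) $(\tilde S^{(j)},\tilde z^{(j)})=\mathrm{RESP}(i-1,r^{(j-1)})$.
   - (b) $z^{(j)}=y^{(j-1)}+\tilde z^{(j)}$ and $q^{(j)}=r^{(j-1)}-M\tilde z^{(j)}$.
   - (c) $S^{(j)}=S^{(j-1)}\cup\tilde S^{(j)}\cup\{v:q^{(j)}_v>\rho_id_v\}$.
   - (d) $w^{(j)}=\mathrm{LocSolve}(S^{(j)},q^{(j)})$.
   - (e) $y^{(j)}=z^{(j)}+w^{(j)}$ and $r^{(j)}=q^{(j)}-Mw^{(j)}$.
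4. Return $\big(S^{(J)},\ \frac1J\sum_{j=1}^Jz^{(j)}\big)$.

Each call builds its own active sets and does not inherit those of its caller. We call an input $r$ *admissible* if

$$r\ge0,\qquad\|r\|_1\le1,\qquad Kr\le(16N\rho/\beta)\mathbf 1. \tag{5}$$

The outer algorithm will produce only admissible inputs.

**Lemma 3.1 (Invariants).** *Let $r$ be admissible and $(S,z)=\mathrm{RESP}(i,r)$. Then $z$ is a push for $r$ on $S$. If $i\ge1$, then $z^{(j)}$ and $y^{(j)}$ are pushes for $r^{(0)}$ on $S^{(j)}$, with residuals $q^{(j)}$ and $r^{(j)}$ respectively. These residuals are admissible and have $\ell_1$-norm at most $\|r\|_1$.*

### 3.2 A logarithmic inequality for nested sets

Fix a call with $i\ge1$ and an admissible input. For the analysis, define the potentials

$$\varphi^{(j)}:=K_{S^{(j)}}\big(r^{(0)}+\rho d\big).$$

By Lemma 2.1 and (5), they are nondecreasing in $j$, vanish outside $S^{(j)}$, and satisfy

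$$\varphi^{(j)}_v\ge\rho\quad(v\in S^{(j)}),\qquad 1+\varphi^{(j)}_v/\rho\le 18N/\beta\le2^\Gamma\quad(v\in\mathcal V). \tag{6}$$

Our key lemma says that, on most of the mass of the residuals $q^{(j)}$, the current potential is only a small fraction of its later value.

**Lemma 3.2 (Nested-set inequality).** *For every $\tau\in\{1,\dots,J\}$,*

$$\sum_{j=1}^{\tau}\ \sum_{v\in S^{(j)}}q^{(j)}_v\,\frac{\varphi^{(j)}_v}{\varphi^{(\tau)}_v}\ \le\ 4\Gamma\|r\|_1.$$

The trivial bound is $\tau\|r\|_1$. We apply the lemma on two horizons.

- Over $W$ iterations, it shows that most residual mass sits on nodes whose potential is about to double. A potential can double only $\Gamma$ times, so the residuals of different iterations overlap little. Averaging them therefore gains a factor $k$.
- Over all $J$ iterations, it shows that most residual mass sits on nodes whose potential will still grow by a factor $k$. This gives a second factor $k$.

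**Theorem 3.3 (Convergence of RESP).** *Let $r$ be admissible and $(S,z)=\mathrm{RESP}(i,r)$. There is a vector $g\ge0$ such that*

$$r-Mz\ \le\ 3\rho_i\,d+k^{-2i}DK_S(r+\rho d)+g,\qquad\|g\|_1\le\frac{i}{4\ell}\|r\|_1. \tag{7}$$

*In particular, for $i=\ell$,*

$$\|(r-Mz-4\rho d)_+\|_1\le\tfrac12\|r\|_1. \tag{8}$$

The coefficient $k^{-2i}$ is the source of acceleration. It drops to $\beta/4$ once $k^i$ reaches $2/\sqrt\beta$.

### 3.3 Complexity analysis and RESP-PPR

The losses of the $\ell$ levels are collected in the factor

$$\Lambda:=(240\,\ell\,\Gamma^2)^\ell.$$

**Lemma 3.4 (Cost of RESP).** *Let $\rho\ge\epsilon/(32N)$ and let $r$ be admissible. Apart from reading $r$, the call $\mathrm{RESP}(\ell,r)$ has expected work $\tilde O(\Lambda\min\{\kappa^{2/\ell}/\epsilon,\kappa m\})$ and expected depth $\tilde O(\Lambda\kappa)$. The volume of the returned set is always within the work bound.*

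The outer algorithm halves the largest ratio $r_v/d_v$ in each stage. This keeps every input admissible. It is also why the loss per level involves $\Gamma=O(\log(\kappa N))$ rather than $\log(1/\epsilon)$.

**Algorithm 2: RESP-PPR$(\epsilon,\alpha,s,\ell)$**

1. Set $x=0$ and $r=e_s$.
2. For $t=1,\dots,N-1$, set $\rho=2^{-t}/(8N)$, and for $h=0,\dots,N-1$:
   - (a) $(S,z)=\mathrm{RESP}\big(\ell,(r-4h\rho d)_+\big)$.
   - (b) $x\leftarrow x+z$ and $r\leftarrow r-Mz$.
3. Return $\hat\pi$ from Eq. (2).

**Theorem 3.5 (Work and depth of RESP-PPR).** *Let $\mathcal G$ be simple, connected and undirected, let $\alpha,\epsilon\in(0,1)$, and let $1\le\ell\le\Gamma$. Algorithm 2 is local. It always returns a nonnegative vector $\hat\pi=\Pi_\alpha(e_s-\hat r)$ with $0\le\hat r\le\epsilon d$, and hence $\|D^{-1}(\hat\pi-\pi)\|_\infty\le\epsilon$. In expectation,*

$$\text{work}=\tilde O\Big(\Lambda\min\Big\{\frac{\kappa^{2/\ell}}{\epsilon},\ \kappa m\Big\}\Big),\qquad\text{depth}=\tilde O(\Lambda\kappa).$$

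*The hidden constants and exponents are absolute.*

Two choices of $\ell$ give the bounds announced in the introduction.

**Corollary 3.6.** *The guarantee of Theorem 3.5 can be achieved with either of the following expected costs.*

1. *For any fixed $\delta>0$: work $\tilde O(\min\{\kappa^\delta/\epsilon,\kappa m\})$ and depth $\tilde O(\kappa)$. The hidden factors depend on $\delta$.*
2. *Work $\tilde O(E/\epsilon)$ and depth $\tilde O(E\kappa)$, where*
$$E=\exp\Big(O\big(\sqrt{\log(4\kappa)\log\log(4\kappa)}\big)\Big)=\kappa^{o(1)}.$$

### 3.4 Discussions and related problems

**Optimality.** The following elementary bounds show how much room is left. The work bound is known [2, 7], and we include it for completeness.

**Proposition 3.7.** *Let $\alpha\le1/36$ and $\epsilon\le1/16$. There is an instance on which every run of a local algorithm that outputs an $\epsilon$-approximation has work $\Omega(1/\epsilon)$. There is also an instance on which every such run uses $\Omega(\kappa)$ adaptive rounds of queries, and so has depth $\Omega(\kappa)$, whatever its work.*

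**Sparse output.** Run Algorithm 2 with precision $\epsilon/2$ and delete the entries with $\hat\pi_v\le\epsilon d_v/2$. The result is an $\epsilon$-approximation. Since $\|\hat\pi\|_1\le1$, its support has volume at most $2/\epsilon$.

**General sources.** The proofs use only that $e_s$ is nonnegative and has unit mass. They apply to any sparse seed distribution, with the extra cost of processing its list of entries $O(N^2)$ times. Signed sources follow by scaling and splitting into positive and negative parts.

## 4 Conclusions and Discussions

Local PPR can be computed with almost linear work while keeping the $1/\sqrt\alpha$ depth of accelerated methods. Both costs are within $\tilde O(\kappa^{o(1)})$ of their lower bounds, with no assumption on the iterates and no exact solver.

We do not obtain work $\tilde O(1/\epsilon)$ together with depth $\tilde O(\kappa)$, because every level of the recursion loses a power of $\Gamma$. Whether both bounds can hold at once is left open. Our results are theoretical: the constants in (4) are not optimized, and we report no experiments.

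## References

[1] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[2] G. Cui, Z. Wei, M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

[3] K. Fountoulakis, D. Martínez-Rubio. Complexity of classical acceleration for $\ell_1$-regularized PageRank. arXiv:2602.21138, 2026.

[4] K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng, M. W. Mahoney. Variational perspective on local graph clustering. Mathematical Programming, 2019.

[5] K. Fountoulakis, S. Yang. Open problem: Running time complexity of accelerated $\ell_1$-regularized PageRank. COLT, 2022.

[6] B. Huang, L. Luo, Y. Xiao, D. Yang, B. Zhou. Accelerated evolving set processes for local PageRank computation. NeurIPS, 2025. arXiv:2510.08010.

[7] R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959, 2026.

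[8] L. Lovász, P. Winkler. Mixing of random walks and other diffusions on a graph. Surveys in Combinatorics, 1995.

[9] D. Martínez-Rubio, E. Wirth, S. Pokutta. Accelerated and sparse algorithms for approximate personalized PageRank and beyond. COLT, 2023.

[10] J. Moser. On Harnack's theorem for elliptic differential equations. Communications on Pure and Applied Mathematics, 1961.

[11] R. Peng, D. A. Spielman. An efficient parallel solver for SDD linear systems. STOC, 2014. arXiv:1311.3286.

[12] J. Shun, F. Roosta-Khorasani, K. Fountoulakis, M. W. Mahoney. Parallel local graph clustering. PVLDB, 2016.

[13] Z. Wei, M. Yang. A simple active-set method for PageRank-based local graph clustering. arXiv:2608.16339, 2026.

[14] B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.

[15] B. Zhou, Y. Sun, R. Babanezhad Harikandeh, X. Guo, D. Yang, Y. Xiao. Iterative methods via locally evolving set process. NeurIPS, 2024.

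## A Missing Proofs

### A.1 Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* The matrix $(1-\beta)D_{SS}^{-1}A_{SS}$ is nonnegative with row sums at most $1-\beta$. Hence

$$M_{SS}^{-1}=\sum_{t\ge0}\big((1-\beta)D_{SS}^{-1}A_{SS}\big)^tD_{SS}^{-1}.$$

Every term is nonnegative and entrywise nondecreasing in $S$, and the first term is $D_{SS}^{-1}$. Together with the definition of $K_S$, this gives item 1.

Item 2 follows from $M\mathbf 1=\beta d$ and the symmetry of $M$. For item 3, note that $\mathbf 1^\top Mz=\beta d^\top z\ge0$. Also $K_{S'}Mz=z\ge0$, because $\operatorname{supp}z\subseteq S'$. ∎

*Proof of Lemma 2.2.* Put $\hat x=x+\frac{\beta-\alpha'}{\alpha'}x_{\min}\mathbf 1$ and $\hat r=e_s-M_{\alpha'}\hat x$. Then $\hat\pi=\alpha'D\hat x=\Pi_\alpha(e_s-\hat r)$. Since $M_{\alpha'}=M-(\beta-\alpha')A$ and $M_{\alpha'}\mathbf 1=\alpha'd$,

$$\hat r=(e_s-Mx)+(\beta-\alpha')A(x-x_{\min}\mathbf 1)\ge0. \tag{9}$$

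If $\beta=\alpha'$, then $\hat r\le\epsilon d$ is immediate.

Otherwise $\beta=\epsilon^2/16<1/2$. Let $\omega=\max_vx_v-x_{\min}$. For an edge $uv$ with $x_u>x_v$, take $U=\{a:x_a\ge x_u\}$. From $Mx\le e_s$ we get

$$1\ge\mathbf 1_U^\top Mx=\beta\sum_{a\in U}d_ax_a+(1-\beta)\sum_{a\in U,\ b\notin U,\ a\sim b}(x_a-x_b)\ge\frac{x_u-x_v}2.$$

Thus $x$ changes by at most $2$ along any edge. A simple path from a maximizer of $x$ to a minimizer has at least $\omega/2$ edges, and its node at position $t\ge0$ has value at least $\omega-2t$. Therefore

$$1\ge\mathbf 1^\top Mx=\beta\,d^\top x\ge\beta\sum_{t=0}^{\lfloor\omega/2\rfloor}(\omega-2t)\ge\beta\omega^2/4.$$

It follows that $\beta\omega\le2\sqrt\beta=\epsilon/2$, and (9) gives $\hat r\le\epsilon d$.

In both cases, the last claim follows from $\pi-\hat\pi=\Pi_\alpha\hat r$, $\ \Pi_\alpha\ge0$ and $\Pi_\alpha d=d$. ∎

### A.2 Proof of Lemma 2.4

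Let $X=\|q\circ\mathbf 1_S\|_1$, and return $0$ if $X=0$. Otherwise set

$$\xi=\frac{X}{2J|S|},\qquad H=M_{SS},\qquad c=q_S-\xi\mathbf 1.$$

The matrix $H$ is SDDM, has at most $2\operatorname{vol}(S)$ nonzeros, and has eigenvalues in $[\beta,2\operatorname{vol}(S)]$. Also $\|c\|_2\le2X$.

Apply Fact 2.3 with $\chi=2\operatorname{vol}(S)/\beta$ and $\eta=1/(4J|S|\sqrt\chi)$. A successful run returns $\tilde w$ with

$$\|H\tilde w-c\|_\infty\le\|H\tilde w-c\|_2\le\eta\sqrt\chi\,\|c\|_2\le\xi.$$

We test whether $\|H\tilde w-c\|_\infty\le\xi$ and repeat until the test passes. The expected number of runs is at most two, which gives the stated costs. The accepted vector satisfies

$$0\le q_S-H\tilde w\le2\xi\mathbf 1.$$

Extend $\tilde w$ by zero and return $w=\tilde w_+$.

We check that $w$ is a push. If $w_v=0$, then $(Mw)_v\le0\le q_v$. If $w_v>0$, then $v\in S$ and $w_v=\tilde w_v$. Since $w\ge\tilde w$, this gives $(Mw)_v\le(M\tilde w)_v\le q_v$.

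Finally, $H\mathbf 1\ge0$ and $w\ge\tilde w$ imply

$$\mathbf 1_S^\top(q-Mw)\le\mathbf 1_S^\top(q-M\tilde w)\le2\xi|S|=X/J.$$

This proves (3). ∎

### A.3 Proof of Lemma 3.1

Admissibility is preserved when a vector is replaced by a smaller nonnegative vector. By Lemma 2.1(3), it is also preserved when a vector is replaced by the residual of a push. Neither operation increases the $\ell_1$-norm. In particular, $r^{(0)}$ is admissible.

We use induction on $i$, the case $i=0$ being trivial, and an inner induction on $j$. Suppose $y^{(j-1)}$ is a push for $r^{(0)}$ on $S^{(j-1)}$ with residual $r^{(j-1)}$. Then $r^{(j-1)}$ is admissible. So $\tilde z^{(j)}$ is a push for $r^{(j-1)}$ on $\tilde S^{(j)}\subseteq S^{(j)}$, with residual $q^{(j)}$. By Lemma 2.4, $w^{(j)}$ is a push for $q^{(j)}$ on $S^{(j)}$, with residual $r^{(j)}$. Adding these pushes proves the claims about $z^{(j)}$ and $y^{(j)}$.

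The output $z$ is nonnegative and supported on $S^{(J)}$, and

$$r-Mz=(r-r^{(0)})+\frac1J\sum_{j=1}^Jq^{(j)}\ge0. \tag{10}$$

So $z$ is a push for $r$ on $S^{(J)}$. ∎

### A.4 Proof of Lemma 3.2

Let $F(a)=\ln(1+a/\rho)$ for $a\ge0$, applied entrywise to vectors. It is increasing and concave, with $F(0)=0$. By (6), $0\le F(\varphi^{(\tau)}_v)\le\Gamma$ for all $v$.

**Step 1: a monotonicity property.** Suppose $f\ge0$ and $(Mf)_v\ge0$ for all $v\in U$. For such $v$,

$$f_v\ge\frac{1-\beta}{d_v}\sum_{u\sim v}f_u+\beta\cdot0.$$

Monotonicity of $F$ and Jensen's inequality give $F(f_v)\ge\frac{1-\beta}{d_v}\sum_{u\sim v}F(f_u)$, that is, $(MF(f))_v\ge0$. Since $M$ is symmetric, every vector $p$ and every $w\ge0$ supported on $U$ satisfy

$$\langle p-Mw,F(f)\rangle=\langle p,F(f)\rangle-\langle w,MF(f)\rangle\le\langle p,F(f)\rangle. \tag{11}$$

**Step 2: one iteration.** Define $a_j=\langle r^{(j)},F(\varphi^{(\tau)})\rangle$ and fix $1\le j\le\tau$.

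On $S^{(j)}\subseteq S^{(\tau)}$ we have $M\varphi^{(\tau)}=r^{(0)}+\rho d\ge0$. Applying (11) with $f=\varphi^{(\tau)}$, $p=r^{(j-1)}$ and $w=\tilde z^{(j)}$ gives

$$\langle q^{(j)},F(\varphi^{(\tau)})\rangle\le a_{j-1}. \tag{12}$$

Now take $f=\varphi^{(\tau)}-\varphi^{(j)}$. This vector is nonnegative, satisfies $Mf=0$ on $S^{(j)}$, and equals $\varphi^{(\tau)}$ outside $S^{(j)}$. Using (3), and (11) with $p=q^{(j)}$ and $w=w^{(j)}$, we obtain

$$a_j\le\langle r^{(j)},F(f)\rangle+\Gamma\|r^{(j)}\circ\mathbf 1_{S^{(j)}}\|_1\le\langle q^{(j)},F(f)\rangle+\frac{\Gamma\|r\|_1}J. \tag{13}$$

For $v\in S^{(j)}$, concavity and $\varphi^{(\tau)}_v\ge\rho$ give

$$F(\varphi_v^{(\tau)})-F(f_v)\ge\varphi^{(j)}_vF'(\varphi^{(\tau)}_v)=\frac{\varphi^{(j)}_v}{\rho+\varphi^{(\tau)}_v}\ge\frac{\varphi^{(j)}_v}{2\varphi^{(\tau)}_v}.$$

Outside $S^{(j)}$ the left side is zero. Since $q^{(j)}\ge0$, combining (12) and (13) yields

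$$\frac12\sum_{v\in S^{(j)}}q^{(j)}_v\frac{\varphi^{(j)}_v}{\varphi^{(\tau)}_v}\le a_{j-1}-a_j+\frac{\Gamma\|r\|_1}J.$$

**Step 3: summation.** Sum over $j=1,\dots,\tau$, and use $a_0\le\Gamma\|r\|_1$, $\ a_\tau\ge0$ and $\tau\le J$. ∎

### A.5 Proof of Theorem 3.3

We prove (7) by induction on $i$.

**Base case.** For $i=0$ we have $z=0$. If $v\notin S$, then $r_v\le\rho_0d_v$. If $v\in S$, then $r_v\le d_v(K_Sr)_v$ by Lemma 2.1(1). So (7) holds with $g=0$.

**The recursive calls.** Let $i\ge1$. By Lemma 3.1, each $r^{(j-1)}$ is admissible and is the residual of a push for $r^{(0)}$ on $S^{(j)}$. Lemma 2.1 then gives

$$K_{\tilde S^{(j)}}(r^{(j-1)}+\rho d)\le K_{S^{(j)}}(r^{(j-1)}+\rho d)\le\varphi^{(j)}.$$

Since $\rho_{i-1}=k\rho_i$, the induction hypothesis provides vectors $g^{(j)}\ge0$ with

$$q^{(j)}\le3k\rho_id+k^{2-2i}D\varphi^{(j)}+g^{(j)},\qquad\|g^{(j)}\|_1\le\frac{i-1}{4\ell}\|r\|_1. \tag{14}$$

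**Three kinds of pairs.** Split $\{1,\dots,J\}$ into $J/W$ consecutive blocks of length $W$. Let $\bar j$ be the last index of the block containing $j$. We call a pair $(j,v)$

- *outer* if $v\notin S^{(j)}$;
- *good* if $v\in S^{(j)}$, $\ \varphi^{(j)}_v\le\varphi^{(\bar j)}_v/2$ and $\varphi^{(j)}_v\le\varphi^{(J)}_v/k$;
- *bad* otherwise.

We bound the contribution of each kind to the average in (10).

*Outer pairs.* Line 3(c) of Algorithm 1 ensures $q^{(j)}_v\le\rho_id_v$. So these pairs contribute at most $\rho_id$.

*Bad pairs.* Apply Lemma 3.2 with $\tau$ equal to the last index of a block. The pairs of that block with $\varphi^{(j)}_v>\varphi^{(\bar j)}_v/2$ carry total $q$-mass at most $8\Gamma\|r\|_1$. Applying it with $\tau=J$ shows that the pairs with $\varphi^{(j)}_v>\varphi^{(J)}_v/k$ carry total $q$-mass at most $4\Gamma k\|r\|_1$. By (4),

$$\frac1J\sum_{(j,v)\text{ bad}}q^{(j)}_v\le\Big(\frac{8\Gamma}W+\frac4{3W}\Big)\|r\|_1\le\frac{10\Gamma}W\|r\|_1=\frac{\|r\|_1}{4\ell}. \tag{15}$$

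*Good pairs.* Fix $v$, and let $j_1<\dots<j_c$ be indices in distinct blocks such that each $(j_t,v)$ is good. Monotonicity of the potentials and (6) give

$$\varphi_v^{(\bar j_1)}\ge2\varphi_v^{(j_1)}\ge2\rho,\qquad\varphi_v^{(\bar j_{t+1})}\ge2\varphi_v^{(j_{t+1})}\ge2\varphi_v^{(\bar j_t)}.$$

Hence $2^c\rho\le\varphi_v^{(J)}\le2^\Gamma\rho$, and $c\le\Gamma$. So $v$ belongs to at most $W\Gamma=J/(3k)$ good pairs. Each of them has $\varphi^{(j)}_v\le\varphi^{(J)}_v/k$, so (14) implies

$$\frac1J\sum_{j:\,(j,v)\text{ good}}q^{(j)}_v\le\rho_id_v+k^{-2i}d_v\varphi^{(J)}_v+\frac1J\sum_{j=1}^Jg^{(j)}_v. \tag{16}$$

**Combining the bounds.** Define

$$g_v=\frac1J\sum_{j=1}^Jg^{(j)}_v+\frac1J\sum_{j:\,(j,v)\text{ bad}}q^{(j)}_v.$$

By (14) and (15), $\|g\|_1\le\frac i{4\ell}\|r\|_1$. Line 1 gives $r-r^{(0)}\le\rho_id$. Substituting this, the bound for outer pairs, and (16) into (10) gives

$$r-Mz\le3\rho_id+k^{-2i}D\varphi^{(J)}+g.$$

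Since $\varphi^{(J)}\le K_S(r+\rho d)$, this proves (7).

**The top level.** For $i=\ell$ we have $\rho_\ell=\rho$ and $k^{-2\ell}\le\beta/4$. Using $K_S\le K$ and $Kd=\mathbf 1/\beta$, we get

$$r-Mz\le\big(3+\tfrac14\big)\rho d+\tfrac\beta4DKr+g.$$

The last two terms are nonnegative. Each has $\ell_1$-norm at most $\|r\|_1/4$, by Lemma 2.1(2) and (7). This proves (8). ∎

### A.6 Proof of Lemma 3.4

Put $\lambda=J/k=120\ell\Gamma^2$, so that $\Lambda=(2\lambda)^\ell$.

**Volumes.** Every residual has $\ell_1$-norm at most $1$. So each threshold set in Lines 1 and 3(c) of a level-$i$ call has volume at most $1/\rho_i$. Let $\nu_i$ be the largest possible value of $\rho_i\operatorname{vol}(S)$ for a set $S$ returned at level $i$. Then

$$\nu_0\le1,\qquad\nu_i\le(J+1)+J\nu_{i-1}/k=\lambda k+1+\lambda\nu_{i-1}.$$

Since $\lambda\ge3$, induction gives $\nu_i\le3k\lambda^i-2k$. Every active set at level $i$ therefore has volume at most

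$$V_i:=\min\{3k\lambda^i/\rho_i,\ 2m\}.$$

**One iteration.** After Line 1, all vectors of a level-$i$ call are supported on $S^{(J)}$ and its neighbors. They have at most $2V_i$ nonzero entries. The matrix $M$ is applied only to vectors supported on the active set, and only degrees are queried at other nodes. We charge Lines 1 and 2 of a recursive call to the iteration that makes the call.

We have $\ell\le\Gamma=O(\log(2/\epsilon))$, so $\lambda$ and $\log(J(2+V_i)/\beta)$ are $\tilde O(1)$. By Lemma 2.4, an iteration at level $i$ costs expected work $\tilde O(1+V_i)$ and expected depth $\tilde O(1)$, excluding the iterations of lower levels. These bounds hold conditionally on all earlier random choices. The average in Line 4 is accumulated within the same bounds.

**Totals.** Level $i\ge1$ performs $J^{\ell-i+1}$ iterations. Since $k\le2(8\kappa)^{1/\ell}$, the total number of iterations is at most

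$$2J^\ell=2\lambda^\ell k^\ell\le16\Lambda\kappa.$$

This proves the depth bound. With $V_i\le2m$, it also gives work $\tilde O(\Lambda\kappa m)$.

For the other work bound, $\rho_i=\rho k^{\ell-i}$ gives

$$J^{\ell-i+1}V_i\le(\lambda k)^{\ell-i+1}\,\frac{3k\lambda^i}{\rho k^{\ell-i}}=\frac{3k^2\lambda^{\ell+1}}\rho=\tilde O\Big(\frac{\Lambda\kappa^{2/\ell}}\epsilon\Big).$$

Sum this over the $\ell$ levels. The additive $\tilde O(1)$ per iteration contributes $\tilde O(\Lambda\kappa)$, which is absorbed because $\kappa\le1/\epsilon$. The same estimates bound $V_\ell$. ∎

### A.7 Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* The algorithm maintains $r=e_s-Mx$. We show that stage $t$ starts with

$$x\ge0,\qquad\|r\|_1\le1,\qquad0\le r\le2^{1-t}d.$$

This holds for $t=1$. Suppose it holds at the start of stage $t$. Since $2^{1-t}=16N\rho$, Lemma 2.1 shows that $r$ is admissible.

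Consider step $h$ of the stage, and assume that the current $r$ is admissible. Then so is $p=(r-4h\rho d)_+$. By Lemma 3.1, the new residual satisfies

$$r'=\min\{r,4h\rho d\}+(p-Mz)\ge0.$$

Thus $z$ is a push for $r$, and $r'$ is again admissible. Moreover,

$$\big(r'-4(h+1)\rho d\big)_+\le(p-Mz-4\rho d)_+,$$

and by (8) the right side has $\ell_1$-norm at most $\|p\|_1/2$.

After $N$ steps we therefore have $\|(r-4N\rho d)_+\|_1\le2^{-N}$. Since $4N\rho=2^{-t-1}$, $\ t\le N-1$ and $d\ge\mathbf 1$,

$$r\le(2^{-t-1}+2^{-N})d\le2^{-t}d.$$

This closes the induction. The last stage ends with $0\le r\le2^{1-N}d\le(\epsilon/2)d$, so Lemma 2.2 proves correctness.

Algorithm 2 makes fewer than $N^2$ calls to RESP, each with $\rho\ge2^{1-N}/(8N)\ge\epsilon/(32N)$. Lemma 3.4 bounds their cost. The vector $x$ is supported on the union of the returned sets, and $r$ is supported on that union, its neighbors, and $s$. Processing these vectors $O(N^2)$ times and evaluating (2) stays within the stated bounds. ∎

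*Proof of Corollary 3.6.* Since $\ell\le\Gamma$ and $\Gamma\ge6$, we have $\Lambda=\Gamma^{O(\ell)}$. Also $\kappa^2\le2/\beta\le2^\Gamma$.

For item 1, take $\ell=\min\{\lceil2/\delta\rceil,\Gamma\}$. Then $\Lambda=\tilde O(1)$ for fixed $\delta$, and $\kappa^{2/\ell}\le\max\{\kappa^\delta,2\}$.

For item 2, take $\ell=\big\lceil\sqrt{\log_2(2\kappa)/\log_2\Gamma}\,\big\rceil\le\Gamma$. Then

$$\Lambda\le\Lambda\kappa^{2/\ell}\le\Gamma^{O(1)}\exp\Big(O\big(\sqrt{\log(2\kappa)\log\Gamma}\big)\Big).$$

If $N\le\kappa$, then $\Gamma=O(\log\kappa)$ and the exponential is at most $E$. If $N>\kappa$, the exponential is $N^{O(1)}=\tilde O(1)$. ∎

### A.8 Proof of Proposition 3.7

An $\epsilon$-approximation must list every node $v$ with $\pi_v>\epsilon d_v$.

**Work.** Take a star with center $s$ and $\lfloor1/(4\epsilon)\rfloor$ leaves. By (1), the leaves share the mass $(1-\alpha)/2>1/4$ equally. Each leaf has $\pi_v>\epsilon$ and must be listed.

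**Depth.** Take a cycle on $2n_0$ nodes, where

$$n_0=\Big\lfloor\min\Big\{\frac1{3\sqrt\alpha},\frac1{8\epsilon}\Big\}\Big\rfloor\ge2.$$

Let $\theta=\ln\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\le3\sqrt\alpha$. Direct substitution shows that $t\mapsto\sqrt\alpha\,e^{-\theta|t|}$ solves (1) on the integer line with source $0$. Summing it over residue classes modulo $2n_0$ gives $\pi$ on the cycle.

Since $n_0\theta\le1$ and $\sinh a\le1.2a$ on $[0,1]$, the node $v$ opposite to $s$ satisfies

$$\pi_v=\frac{\sqrt\alpha}{\sinh(n_0\theta)}\ge\frac1{3.6\,n_0}>2\epsilon=\epsilon d_v.$$

So $v$ must be listed. After $t$ rounds of queries, a local algorithm can name only nodes within distance $t$ of $s$. It therefore needs at least $n_0=\Omega(\kappa)$ rounds. ∎

## B Related Work

**Local PageRank and acceleration.** Local PPR computation begins with the push algorithm [1] and its variational form [4]. The question raised in [5] led to methods based on subspace pursuit [9], evolving sets [15, 6] and classical momentum [3]. Wei and Yang [13] used fast SDD solves on a growing active set. Cui, Wei and Yang [2] and Zhou [14] proved that $\tilde O(1/\sqrt\alpha)$ expansions of such a set suffice, by an energy argument and a Chebyshev argument respectively. Zhou also gave a deterministic accelerated method. Algorithm 2 borrows from it the idea of lowering the threshold in stages so that every stage has a diffuse source.

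Both [2] and [14] also solve the $\ell_1$-regularized problem to high accuracy, which we do not address. The method of [2] uses only $O(1/\epsilon)$ graph queries, whereas our query bound is our work bound.

**Almost-linear work.** The closest result is that of Li, Xu, Yang and Zhou [7]. Three ingredients of our method appear there: alternating cheap local steps with solves on the whole active set, recursing on smaller volumes, and counting how often a bounded potential can double. The new ingredients here are the nested-set inequality of Lemma 3.2 and the averaged invariant (7). They make each level gain a factor $k^2$ in time scale. As a result, the recursion ends after $\tilde O(\kappa^{1+o(1)})$ sequential solves, and its overhead is governed by $\kappa$ rather than by $1/\epsilon$.

**Parallel methods and analytic tools.** Shun et al. [12] gave work-efficient parallel versions of local clustering algorithms, including push with work $O(1/(\alpha\epsilon))$. The parallel solver we call is due to Peng and Spielman [11]. Up to degree scaling, our pushes are the exit frequencies of stopping rules for a killed random walk, and averaging such rules is a standard device [8]. Estimates for the logarithm of a positive superharmonic function are classical in elliptic regularity theory [10]. Lemma 3.2 applies this idea to differences of potentials on nested sets.
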